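# The split rank of lifted flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow cover inequality follows from one round of split cuts, or equivalently of mixed integer rounding. We ask how many rounds are needed once it has been lifted. We consider sequence independent lifting of simple generalized flow cover inequalities with the standard continuous superadditive lifting function. If every lifted flow variable has coefficient 0 or 1, the worst-case split rank on $n$ arcs is $\Theta(\log n)$. If other coefficients are allowed, the worst-case rank with $q$ lifted arcs is exactly $q+1$, and there are instances in which any fixed number of rounds closes an arbitrarily small part of the gap. The upper bounds do not depend on the capacities. The lower bounds are attained by facets of models with inflow arcs only.

## 1. Introduction

Branch-and-cut codes for mixed 0-1 programs use general purpose cuts together with cuts designed for particular structures. Most cuts of the first kind are split cuts, which give the same closure as mixed integer rounding (MIR), see Nemhauser and Wolsey [18]. Prominent among the second kind are the flow cover inequalities of Padberg, Van Roy and Wolsey [19] and Van Roy and Wolsey [20], which Gu, Nemhauser and Savelsbergh [14] strengthened by sequence independent lifting.

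The two kinds are closely related. Marchand and Wolsey [17] obtain flow cover inequalities by MIR, and Louveaux and Wolsey [15] combine MIR with superadditive lifting for a range of single-node flow models. In the experiments of Fukasawa and Goycoolea [13], MIR cuts achieve almost all of the bound available from single rows. One might therefore expect a few rounds of MIR to reproduce whatever lifting produces.

We show that this is false and determine how many rounds are needed. The answer depends on a choice identified in [14, Section 4]: an inflow arc can be lifted with any of several lines lying below the lifting function. The closed-form inequalities of [14] use lines of slope 0 or 1, but lines of fractional slope also give facets. For the continuous lifting function defined in Section 2, we prove the following.

- With slopes 0 and 1, the split rank is at most $11\log_2 r+23$, where $r\le n$ is the number of capacities that define the lifting function. There are facets on $2r+3$ arcs with rank at least $\lfloor\log_2 r\rfloor-6$.
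- With arbitrary slopes and $q$ lifted arcs, the split rank is at most $q+1$. There are facets on $2q+1$ arcs with rank exactly $q+1$.
- For the latter facets, $\Omega(\log q/\log\log q)$ rounds are needed to close any fixed fraction of the gap that the facet closes by itself.

For some covers, the lifting function of [14, Section 6] has jumps that give larger coefficients to outflow arcs of the cover. Our upper bounds do not cover those coefficients. The lower bounds are unaffected.

Split rank was introduced by Cook, Kannan and Schrijver [7]. With $n$ binary variables it is at most $n$, see Balas, Ceria and Cornuéjols [2]. Cornuéjols and Li [8] attain this bound with exponentially many constraints, and Dash and Dubey [9] obtain linear rank with linearly many constraints built on an expander. Dash and Günlük [10] and Dey [11] bound the rank of mixing inequalities from above and below. Basu et al. [3] show that the first split closure of a two-row model can be arbitrarily weak, and Bodur et al. [5] relate rank to integrality gaps in packing and covering. Our lower bounds need only one row with variable upper bounds. We know of no earlier nonconstant lower bound, or sublinear general upper bound, on the split rank of lifted flow cover inequalities.

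Sections 2 and 3 define the inequalities and give the bound $q+1$. Section 4 contains the lower bounds for arbitrary slopes. Sections 5 and 6 contain the upper and lower bounds for slopes 0 and 1. Three elementary estimates are proved in the Appendix.

## 2. Lifted flow cover inequalities

Let $N=N^+\cup N^-$ be a set of $n$ arcs with capacities $m_j>0$, and let

$$P=\Big\{(x,y)\in R^n_+\times[0,1]^n:\ \sum_{j\in N^+}x_j-\sum_{j\in N^-}x_j\le d,\ \ x_j\le m_jy_j,\ j\in N\Big\}.\tag{1}$$

The single-node flow set $X$ consists of the points of $P$ with $y$ integral.

A *flow cover* is a pair $C^+\subseteq N^+$, $C^-\subseteq N^-$ with $\lambda=\sum_{C^+}m_j-d'>0$, where $d'=d+\sum_{C^-}m_j$. Scaling $x$, $m$ and $d$ does not affect split rank, so we assume throughout that $\lambda=1$. Put

$$C^{++}=\{j\in C^+:m_j>1\},\qquad L^-=\{j\in N^-\setminus C^-:m_j>1\},\qquad L^{--}=N^-\setminus(C^-\cup L^-).$$

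Number the arcs of $C^{++}\cup L^-$ as $1,\dots,r$ so that $m_1\ge\dots\ge m_r$, and assume $r\ge1$. Let $M_0=0$ and $M_i=m_1+\dots+m_i$. The lifting function is

$$\varphi(\xi)=\begin{cases} i & M_i\le\xi\le M_{i+1}-1,\quad i=0,\dots,r-1\\ \xi-M_i+i & M_i-1\le\xi\le M_i,\quad i=1,\dots,r\\ \xi-M_r+r & \xi\ge M_r.\end{cases}$$

It is nondecreasing and 1-Lipschitz. It is also superadditive, see [14, 16] or the Appendix.

The *lifted arcs* are those of $J=(N^+\setminus C^+)\cup C^-$, and $q=|J|$. For $j\in C^-$, let $\psi_j=\varphi(m_j)(1-y_j)$. For $j\in N^+\setminus C^+$, let $\psi_j=\alpha_jx_j-\beta_jy_j$, where

$$\alpha_j\xi-\beta_j\le\varphi(\xi)\quad\text{for }0\le\xi\le m_j.\tag{2}$$

In this paper, a *lifted flow cover inequality* is an inequality

$$0\le d'-\sum_{j\in C^+}x_j-\sum_{j\in C^{++}}(m_j-1)(1-y_j)+\sum_{j\in L^-}y_j+\sum_{j\in L^{--}}x_j-\sum_{j\in J}\psi_j.\tag{3}$$

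It has *unit slopes* if every $\alpha_j$ is 0 or 1.

The lifted simple generalized flow cover inequality (LSGFCI) of [14, Theorem 12] is an inequality (3) with unit slopes in each of the following situations:

- $C^-=\emptyset$.
- No arc of $L^-$ is smaller than all arcs of $C^{++}$.
- The arcs of $(C^+\setminus C^{++})\cup L^{--}$ have total capacity at least $\lambda$.

Otherwise the LSGFCI may have coefficients larger than $\varphi(m_j)$ on $C^-$. This is the exception mentioned in the Introduction.

As in Marchand and Wolsey [16], we pass to a knapsack constraint with a continuous variable. Let $w_i=1-y_i$ for $i\in C^{++}$ and $w_i=y_i$ for $i\in L^-$. Let $(v_j,\xi_j)=(y_j,x_j)$ for $j\in N^+\setminus C^+$ and $(v_j,\xi_j)=(1-y_j,\,m_j(1-y_j))$ for $j\in C^-$. Finally, let

$$s_0=\sum_{j\in C^{++}}(m_jy_j-x_j)+\sum_{j\in C^+\setminus C^{++}}(m_j-x_j)+\sum_{j\in L^{--}}x_j .$$

On $P$ we have $s_0\ge0$ and $0\le\xi_j\le m_jv_j$. The node constraint, together with $x_j\le m_jy_j$ for $j\in C^-\cup L^-$, gives

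$$1+\sum_{j\in J}\xi_j\le\sum_{i=1}^r m_iw_i+s_0.\tag{4}$$

In the same notation, (3) reads

$$1+\sum_{j\in J}\psi_j\le\sum_{i=1}^r w_i+s_0.\tag{5}$$

The *violation* at a point is the left side of (5) minus the right side.

## 3. Split rank

An *integral form* is an affine function $f$ of $y$ with integer coefficients and integer constant term. Put $P^0=P$ and

$$P^{k+1}=\bigcap_f \operatorname{conv}\big(P^k\cap(\{f\le0\}\cup\{f\ge1\})\big),$$

where $f$ ranges over all integral forms. The *split rank* of an inequality is the least $k$ for which it is valid for $P^k$. We say that an inequality *holds on a face $F$ of $P$ in round $k$* if it is valid for $P^k\cap F$.

All our upper bounds use the following standard rule, which we call *splitting on $f$*.

**Lemma 1.** *Let $F$ be a face of $P$, $f$ an integral form and $c$ an integer. If a linear inequality is satisfied by the points of $P^k\cap F$ with $f\le c$ and by those with $f\ge c+1$, then it holds on $F$ in round $k+1$.*

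*Proof.* A point of $P^{k+1}\cap F$ is a convex combination of points of $P^k$ with $f\le c$ or $f\ge c+1$. Since $F$ is a face, these points lie in $F$. □

Unless stated otherwise, $c=0$.

**Theorem 1.** *Every lifted flow cover inequality (3) has split rank at most $q+1$.*

*Proof.* Let $F$ be a face obtained by fixing every $v_j$ at 0 or 1. Put $\xi=\sum_J\xi_j$ and $W=\sum_iw_i$. On $F$ we have $\psi_j\le\varphi(\xi_j)$, so $\sum_J\psi_j\le\varphi(\xi)$ by superadditivity.

If $W$ equals an integer $i$, then (4) gives $s_0\ge(\xi+1-M_i)^+$. Since $\varphi(\xi)\le i-1+(\xi+1-M_i)^+$, inequality (5) is satisfied. The points of $F$ that violate (5) therefore form a convex set on which $W$ is never an integer. This set lies in a single strip $i<W<i+1$, so (5) holds on $F$ in round 1.

Now release the $q$ variables $v_j$ one at a time, splitting on each. □

We use the next lemma to check that our examples define facets.

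**Lemma 2.** *Suppose that $N^-=\emptyset$, $|C^+|\ge2$ and $m_j\ge1$ for $j\in C^+$. Suppose also that for each $j\in J$ there are two points of $X$ that are tight for (3), have different values of $x_j$, and have $j$ as their only open lifted arc. Then (3) defines a facet of $\operatorname{conv}(X)$.*

*Proof.* Start with the cover arcs full and the lifted arcs closed. For each $j\in C^+$, we get one tight point of $X$ by lowering $x_j$ by 1 and another by closing $j$. Together with the given points, these are $2n$ affinely independent tight points. The origin belongs to $X$ and is not tight. □

## 4. Lifting with arbitrary slopes

We begin with a small instance of the construction.

*Example 1.* Take three inflow arcs with capacities $10,10,14$, let $d=19$, and let $C^+=\{1,2\}$. Lifting arc 3 with the line through $(9,0)$ and $(14,1)$ gives

$$x_1+9(1-y_1)+x_2+9(1-y_2)+\tfrac15(x_3-9y_3)\le19.$$

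The point $(x;y)=(5,5,\frac{11}2;\frac12,\frac12,\frac12)$ violates this inequality by $\frac15$. It is the midpoint of each of the following pairs of points of $P$:

$$(10,5,4;1,\tfrac12,\tfrac12),\ (0,5,7;0,\tfrac12,\tfrac12)\qquad\text{and}\qquad(5,10,0;\tfrac12,1,0),\ (5,0,11;\tfrac12,0,1).$$

An integral form that is fractional at the midpoint is integral at both ends of one of the pairs. Hence the point lies in $P^1$, and the inequality is not implied by split cuts.

For $q\ge1$, define the instance $X_q$ as follows. Let

$$R=2^{q+3},\qquad m=R^{q+2},\qquad \mu_j=R^{j+1}\quad(j=1,\dots,q).$$

All arcs are inflow arcs. The cover has $q+1$ arcs of capacity $m$, indexed $0,\dots,q$, and $d=(q+1)m-1$. The $j$th lifted arc has capacity $m+\mu_j-1\le2m-1$. We lift it with

$$\psi_j=\big(x_j-(m-1)y_j\big)/\mu_j .$$

The corresponding line joins the points $(m-1,0)$ and $(m+\mu_j-1,1)$ of the graph of $\varphi$, and it satisfies (2).

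There is a tight point with $x_j=m-1$ and one cover arc closed. There is another with arc $j$ full and two cover arcs closed. In both, the other cover arcs are full. By Lemma 2, (3) defines a facet. Moreover, $\psi_j\le x_j/m$ on $P$, so (4) shows that no point of $P$ has violation greater than 1.

For $v=(v_0,\dots,v_q)\in\{0,1\}^{q+1}$, define a point $A(v)$ as follows.

- Cover arc $i$ is closed if $v_i=1$, and full otherwise.
- Lifted arc $j$ is full if $v_j=1$, and closed otherwise.
- If $v_0=0$ and $v\ne0$, the flow on the open lifted arc of largest index $j$ is then lowered by $\mu_j(1+3/R)$. This amount is at most $m$.

Before the last step, the slack in the node constraint is $mv_0-1-\sum_j(\mu_j-1)v_j$. Since $\mu_1+\dots+\mu_j\le\mu_j(1+2/R)$, we obtain:

| | slack in the node constraint | violation of (3) |
|---|---|---|
| $v=0$ | $-1$ | $1$ |
| $v_0=1$ | at least $R$ | $0$ |
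| $v_0=0,\ v\ne0$ | at least $R$ | $-3/R$ |

All other constraints of $P$ are satisfied. In particular, $A(v)\in X_q$ for $v\ne0$.

For a nonzero measure $\nu$ on $\{0,1\}^{q+1}$ with total mass $|\nu|$, let $A(\nu)=\sum_v\nu(v)A(v)/|\nu|$. The table gives

$$A(\nu)\in P\quad\text{if}\quad R\big(|\nu|-\nu(0)\big)\ge\nu(0),\tag{6}$$

$$\text{the violation at }A(\nu)\text{ is at least }\ \nu(0)/|\nu|-3/R.\tag{7}$$

An integral form $f$, evaluated at $A(v)$, is an affine function of $v$ with integer coefficients. We also denote this function by $f$. Its value at $A(\nu)$ is its mean under $\nu$.

**Theorem 2.** *The facet (3) of $X_q$ has split rank exactly $q+1$. The instance has $2q+1$ arcs and integer data of $O(q^2)$ bits each.*

*Proof.* We apply the half-integral rounding argument of [6, 8] to the points $A(\nu)$. For a face $G$ of the cube, let $\nu_G$ be the counting measure on its vertices. We claim that $A(\nu_G)\in P^{e-1}$ if $G$ has dimension $e\ge1$. For $e=1$ this follows from (6).

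Let $e\ge2$. For each free coordinate of $G$, the point $A(\nu_G)$ is the midpoint of the points belonging to two opposite facets of $G$. These lie in $P^{e-2}$ by induction, and hence so does $A(\nu_G)$. If an integral form is fractional at the center of $G$, then some free coordinate has an odd coefficient. The form is integral at the centers of the two corresponding facets. This proves the claim.

For the whole cube we obtain a point of $P^q$. By (7), its violation is at least $2^{-q-1}-3/R>0$. Theorem 1 gives the matching upper bound. □

The violation in this proof is exponentially small. With fewer rounds, almost all of the violation survives.

**Theorem 3.** *Let $k\ge1$, $0<\varepsilon<1$ and $q\ge(256k/\varepsilon)^{3k+3}$. For the instance $X_q$, the largest violation of (3) over $P$ is at most 1, and the largest violation over $P^k$ is at least $1-\varepsilon$.*

*Proof.* The first statement was shown above. Put

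$$\omega=\varepsilon/(4k),\qquad T=\lceil32/\omega\rceil,\qquad\Lambda=512kT^2,\qquad\theta_i=\Lambda^{-i-1}\quad(i=0,\dots,k).$$

The hypothesis gives $q\ge\Lambda^{k+1}$ and $R\ge4/\omega$. Let $\rho_i$ be the distribution of $q+1$ independent bits with mean $\theta_i$, with its atom at 0 deleted. Then $|\rho_i|\ge1-1/e>1/2$. Let $\mathbf 1_0$ denote the unit mass at 0.

Call $\nu$ *$j$-rich* if $\nu(0)=1$ and $\nu\ge\nu_j+\dots+\nu_k$ for some measures $\nu_i$ with

$$\nu_i\le\omega\rho_i\qquad\text{and}\qquad|\nu_i|\ge\omega\Big(\frac12-\frac j{4k}\Big).$$

We show by downward induction on $j$ that $A(\nu)\in P^{k-j}$ whenever $\nu$ is $j$-rich. For $j=k$ this follows from (6).

Let $j<k$, and let $f$ be an integral form. It suffices to find a $(j+1)$-rich measure $\nu'\le\nu$ under which the mean of $f$ is an integer. Indeed, $A(\nu)$ is then a convex combination of $A(\nu')\in P^{k-j-1}$ and points of $X_q$, and $f$ is integral at all of them.

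We may assume $f(0)=0$. Let $S$ be the set of coordinates on which $f$ depends, and put $\nu^0=\mathbf 1_0+\nu_{j+1}+\dots+\nu_k$. Note that $|\nu^0|\le2$.

*Case 1.* $\theta_{j+1}|S|\le1/(4k)$.

Obtain $\nu'$ from $\nu^0$ by deleting every atom that has a 1 in $S$. Each $\nu_i$ with $i>j$ loses mass at most $\omega\theta_i|S|\le\omega/(4k)$. Thus $\nu'$ is $(j+1)$-rich, and $f$ vanishes on its support.

*Case 2.* $\theta_{j+1}|S|>1/(4k)$.

Now $2\theta_j|S|>256T^2$. By part (b) of the Appendix, $\rho_j$ gives mass at most $1/(16T)$ to each value of $f$.

Let $a$ be the mean of $f$ under $\nu^0$, rounded down. The $2T$ integers strictly between $a-T$ and $a+1+T$ carry $\nu_j$-mass at most $\omega/8$, while $|\nu_j|\ge\omega/4$. Hence one of the sets $\{f\le a-T\}$ and $\{f\ge a+1+T\}$ has $\nu_j$-mass at least $\omega/16$.

Suppose it is the first. The integral of $f-a$ over this part of $\nu_j$ is at most $-T\omega/16\le-2$, while its integral under $\nu^0$ lies in $[0,2)$. Adding a suitable fraction of this part to $\nu^0$ gives a $(j+1)$-rich measure $\nu'\le\nu$ with mean $a$. For the second set, the same argument applied to $f-a-1$ gives mean $a+1$.

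Finally, $\nu=\mathbf 1_0+\omega(\rho_0+\dots+\rho_k)$ is 0-rich and has mass at most $1+\varepsilon/2$. By (7), the point $A(\nu)\in P^k$ has violation at least $1-\varepsilon/2-3/R\ge1-\varepsilon$. □

For fixed $\varepsilon$ and large $q$, the hypothesis holds with $k$ a small constant times $\log q/\log\log q$.

## 5. Lifting with unit slopes: an upper bound

Throughout this section, (3) has unit slopes. We first simplify (4) and (5), then prove four lemmas, and finally combine them over three ranges of capacities.

### 5.1. Levels

An arc with $\alpha_j=0$ has $\psi_j\le0\le\xi_j$, so it can be dropped from both (4) and (5). For an arc with $\alpha_j=1$, we may assume that $\beta_j$ has its least admissible value $m_j-\varphi(m_j)$. Every remaining lifted arc then has

$$\psi_j=\varphi(m_j)v_j-(m_jv_j-\xi_j).$$

Define its *level* $i(j)=\min\{r,\lceil\varphi(m_j)\rceil\}$, and put $\delta_j=i(j)-\varphi(m_j)$. Then $m_j\ge M_{i(j)}-\delta_j$, and $\delta_j\ge0$ unless $m_j>M_r$. Let

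$$s=s_0+\sum_j(\delta_jv_j+m_jv_j-\xi_j),\qquad u_i=\sum_{j:\,i(j)\ge i}v_j,\qquad z_i=w_i-u_i .$$

The $u_i$ and $z_i$ are integral forms, and $u_1\ge\dots\ge u_r\ge u_{r+1}=0$ on $P$. Inequality (4) implies

$$\sum_{i=1}^r m_iz_i+s\ge1.\tag{8}$$

Put $p_i=m_i-1>0$, $p_{r+1}=0$ and $c_t=p_t-p_{t+1}\ge0$, and define

$$D_t=\sum_{i\le t}z_i,\qquad H_t=\sum_{i\le t}p_iz_i,\qquad\pi=D_r,\qquad B=H_r .$$

The violation is $h=1-\pi-s$, and our goal is $h\le0$. Inequality (8) says that $\sigma=B-h$ is nonnegative on $P$. Since $0\le w_i\le1$, the following implications hold on $P$:

$$u_{t+1}=0\ \Rightarrow\ z_i\ge0\ \ (i>t),\qquad\qquad u_t\ge1\ \Rightarrow\ z_i\le1-u_t\le0\ \ (i\le t).\tag{9}$$

Let $F_b$ be the face $u_{b+1}=0$ of $P$, so that $F_r=P$. Summation by parts gives two expressions for $H_b$:

$$H_b=p_bD_b+\sum_{t<b}c_tD_t=p_bD_b+\sum_{t<b}\gamma_tH_t,\qquad\text{where }\ \gamma_t=p_b\Big(\frac1{p_{t+1}}-\frac1{p_t}\Big)\ge0 .$$

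Here $\sum_{t<b}\gamma_t=1-p_b/p_1$. On $F_b$ we have $p_iz_i\le p_bz_i$ for $i>b$. Hence, on $F_b$,

$$B\le p_b\pi+\sum_{t<b}c_tD_t,\tag{10}$$

$$B\le p_b\pi+\sum_{t<b}\gamma_tH_t.\tag{11}$$

### 5.2. Four lemmas

**Lemma 3.** *On $P$, the inequality $h\le1-\pi$ holds in round 1, $h\le1$ holds in round 2, and $D_t\le1-h$ holds for all $t$ in round 3.*

*Proof.* The first inequality is $s\ge0$. Split on the sum of the $v_j$ with $m_j>M_r$. If this sum is 0, every term of $s$ is nonnegative. If it is at least 1, then $u_r\ge1$, and (8) and (9) give $s\ge1$.

Next, let $T_t=\sum_{i>t}m_iz_i+s$, so that $T_0\ge1$ by (8). For $1\le t<r$, split on $u_{t+1}$. By (9), $T_t\ge s\ge0$ on one side and $T_t\ge T_0$ on the other. Thus $T_t\ge0$ in round 2. Adding these inequalities with weights $1/m_{t+1}-1/m_t$, and $T_0\ge1$ with weight $1/m_1$, gives

$$\pi+s/m_r\ge1/m_1.\tag{12}$$

Hence $\pi+s\ge0$, that is, $h\le1$.

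Finally, split on $u_{t+1}$ again. On one side $D_t\le\pi\le1-h$, and on the other $D_t\le0\le1-h$. □

Since $h\le0$ when $\pi\ge1$, splitting on $\pi$ gives the following rule for $k\ge1$ and constants $\theta,\varepsilon\ge0$:

$$h\le\theta\pi+\varepsilon\ \text{ on }F\text{ in round }k\quad\Longrightarrow\quad h\le\varepsilon\ \text{ on }F\text{ in round }k+1.\tag{13}$$

The next lemma shrinks the violation by a fixed factor. Repeated reduction of the largest violation is also used in the general rank bound of Bhardwaj and Narayanan [4].

**Lemma 4.** *Suppose that $h\le\varepsilon$ holds on $F_b$ in round $k\ge1$, where $\varepsilon\ge0$ and $b\ge1$. Then*

$$H_t\le\sigma+\varepsilon\quad(t<b)\qquad\text{and}\qquad h\le p_b\pi+(1-p_b/p_1)\varepsilon$$

*hold on $F_b$ in round $k+1$, and $h\le(1-p_b/p_1)\varepsilon$ holds on $F_b$ in round $k+2$.*

*Proof.* Split on $u_{t+1}$. On one side $H_t\le B=\sigma+h\le\sigma+\varepsilon$, and on the other $H_t\le0$. Substituting in (11) and using $h=B-\sigma$ gives the second inequality. The third follows from (13). □

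In the next two lemmas, fix an index $a_0\ge2$ and write $U=u_{a_0}$. For $a\ge a_0$, let $\Phi_a$ be the face of $P$ defined by $U=u_a$ and $u_{a+1}=0$. On this face, $a$ is the only level in use from $a_0$ upward.

**Lemma 5.** *If $h\le0$ holds on $F_{a_0-1}$ in round $k\ge1$, then $h\le\theta\pi$ holds on $\Phi_a$ in round $k+3$, for all $a\ge a_0$ and $0\le\theta\le p_a$.*

*Proof.* By Lemma 4 with $\varepsilon=0$, both $h\le0$ and $h\le p_{a_0-1}\pi$ hold on $F_{a_0-1}$ in round $k+1$. Hence so does $h\le p_a\pi$.

On $\Phi_a$, split on $u_a$. The side $u_a=0$ lies in $F_{a_0-1}$. On the side $u_a\ge1$, (9) and (10) give $h\le B\le p_a\pi$. Thus $h\le p_a\pi$ holds on $\Phi_a$ in round $k+2$. By (13), $h\le0$ holds there in round $k+3$. Take a convex combination of the two. □

We would now like to find the highest level in use by binary search. The obstacle is that the side $u_t\ge1$ of a split is not a face, so Lemma 1 cannot be applied within it. The next lemma removes this obstacle when points with $U\ge2$ have enough slack.

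**Lemma 6.** *Let $a_0\le b\le r$, let $G$ be an affine function, and let $\kappa>0$. Suppose that the points of $P^k\cap F_b$ satisfy:*

1. *$G\le\kappa$;*
2. *$G\le\kappa(1-U)$ if $U\ge2$;*
3. *$G\le0$ on each $\Phi_a$ with $a_0\le a\le b$.*

*Then $G\le0$ holds on $F_b$ in round $k+1+2\lceil\log_2r\rceil$.*

*Proof.* For $a_0\le a\le a'\le b$, we show by induction on $a'-a$ that

$$G\le\kappa(U-u_a)\ \text{ holds on }F_{a'}\text{ in round }k+1+2\lceil\log_2(a'-a+1)\rceil.\tag{14}$$

The lemma is the case $a=a_0$, $a'=b$.

If $a=a'$, split on $U-u_a$. Condition 3 applies on one side and condition 1 on the other.

Otherwise, divide $[a,a']$ into halves $[a,t-1]$ and $[t,a']$ that are as equal as possible. Suppose that (14) holds for both halves in round $k'$.

First split $F_{a'}$ into $U\le1$ and $U\ge2$. On the first side, (14) for the upper half gives $G\le\kappa(1-u_t)$. On the second, condition 2 and $U\ge u_t$ give the same inequality. So it holds on $F_{a'}$ in round $k'+1$.

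Now split on $u_t$. The side $u_t=0$ is $F_{t-1}$, where (14) for the lower half applies. On the side $u_t\ge1$, we have $G\le0\le\kappa(U-u_a)$. This proves (14) for $[a,a']$ in round $k'+2$. □

### 5.3. The bound

**Theorem 4.** *Every lifted flow cover inequality (3) with unit slopes has split rank at most $11\log_2r+23$.*

*Proof.* Let $b_1$ be the last index with $p_{b_1}\ge(1-1/r)p_1$, and let $b_2$ be the last index with $p_{b_2}\ge p_1/3$. We prove $h\le0$ on $F_{b_1}$, then on $F_{b_2}$, and then on $P$. If $r=1$, the first step suffices. Otherwise $b_1\le b_2$.

*Step 1. The face $F_b$ with $b=b_1$.*

Put $c=p_1-p_b$, so that $cb\le p_1$. Consider a point of $P^1\cap F_b$ with $D_b\ge1$. It has $\pi\ge1$, so $h\le0$ and $\sigma\ge B\ge H_b$. Since $z_i\le1$, we have $D_t\ge D_b-(b-1)$ for $t<b$. Therefore

$$\sigma\ge p_bD_b+\sum_{t<b}c_tD_t\ge p_1D_b-c(b-1)\ge cD_b .$$

The inequality $cD_b\le\sigma$ is trivial when $D_b\le0$, so it holds on $F_b$ in round 2.

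For $t<b$, split on $u_{t+1}$. Since $D_t\le D_b$ on one side and $D_t\le0$ on the other, $cD_t\le\sigma$ holds on $F_b$ in round 3. As $\sum_{t<b}c_t=c$, inequality (10) now gives $B\le p_b\pi+\sigma$, that is, $h\le p_b\pi$. By (13), $h\le0$ holds on $F_b$ in round 4.

*Step 2. The face $F_b$ with $b=b_2>b_1$.*

Put

$$a_0=b_1+1,\qquad G=h-p_b\pi,\qquad\kappa=p_1/(6r),\qquad K=\lceil\log_{3/2}(6r^2)\rceil.$$

On $P$ we have $h\le B\le rp_1$. Since $1-p_b/p_1\le2/3$, applying Lemma 4 $K$ times gives $h\le\kappa$ on $F_b$ in round $2K+1$. By the same lemma, $G\le\kappa$ and $H_t\le\sigma+\kappa$ for $t<b$ hold on $F_b$ in round $2K+2$. This gives condition 1 of Lemma 6.

If $U\ge2$, then (9) gives $H_t\le-p_1(U-1)$ for $1\le t<a_0$. The total weight of these terms in (11) is

$$\sum_{t<a_0}\gamma_t=\frac{p_b}{p_{a_0}}\Big(1-\frac{p_{a_0}}{p_1}\Big)\ge\frac1{3r}.$$

Hence (11) gives $G\le\kappa-2\kappa(U-1)\le\kappa(1-U)$, which is condition 2.

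Condition 3 holds in round $7\le2K+2$, by Step 1 and Lemma 5 with $\theta=p_b$. Lemma 6 and (13) show that $h\le0$ holds on $F_{b_2}$ in round

$$k_2=2K+4+2\lceil\log_2r\rceil .$$

If $b_2=b_1$, this conclusion already follows from Step 1.

*Step 3. The whole of $P$, when $b_2<r$.*

Put $a_0=b_2+1$, $p=p_{a_0}<p_1/3$, $G=h$ and $\kappa=p/(1+p)$. Consider a point of $P^3$ with $U\ge1$. In the identity $B=\sum_{t\le r}c_tD_t$, use $D_t\le1-U$ for $t<a_0$, and Lemma 3 for $t\ge a_0$. We obtain

$$h\le B\le(p_1-p)(1-U)+p(1-h).$$

Since $p_1-p\ge2p$, this gives

$$h\le\kappa-2\kappa(U-1).$$

Condition 2 of Lemma 6 follows. We also have $h\le\kappa$ when $U\ge1$, and $h\le0$ in round $k_2$ when $U=0$. Splitting on $U$ gives condition 1 in round $k_2+1$. Lemma 5 with $\theta=0$ gives condition 3 in round $k_2+3$. By Lemma 6, $h\le0$ holds on $P$ in round

$$2K+8+4\lceil\log_2r\rceil\le11\log_2r+23 .\qquad\square$$

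The continuous variable is essential to the difficulty. For a 0-1 knapsack set, consider the lifted cover inequality of Balas [1], in which an item of weight at least $M_i$ receives coefficient $i$. The derivation of (12) applies with $s=0$ and gives $\pi>0$ after one round. A second round gives $\pi\ge1$, which is that inequality. The next section shows that no constant bound holds for flows.

## 6. Lifting with unit slopes: a lower bound

Let $r\ge128$ and $\delta=2^{-r-2}$. Define the instance $Y_r$ as follows. All arcs are inflow arcs. The cover consists of $r$ arcs with capacities $m_i=1+2^{-i}$ and three arcs of capacity 1, and $d=M_r+2$. For $l=1,\dots,r$, there is a lifted arc of capacity $M_l-\delta$ with $(\alpha,\beta)=(1,M_l-l)$. The resulting inequality (3) is the LSGFCI of [14, Theorem 12].

Close the cover arcs $1,\dots,l$, keep the others full, and send $M_l-1$ through the $l$th lifted arc. This gives a tight point. Moving $1-\delta$ units of flow from an arc of capacity 1 to the lifted arc gives another. By Lemma 2, (3) defines a facet.

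**Theorem 5.** *The facet (3) of $Y_r$ has split rank at least $\lfloor\log_2r\rfloor-6$. The instance has $2r+3$ arcs and rational data of $O(r)$ bits each.*

*Proof.* Let $Q$ be the set of $(v,z)\in R^r_+\times R^r$ that satisfy

$$\sum_lv_l=1,\qquad 0\le w_i:=z_i+\sum_{l\ge i}v_l\le1\quad(i=1,\dots,r),\qquad-2\le\sum_im_iz_i\le1-\delta .$$

Map $Q$ affinely into $P$ as follows.

- Cover arc $i$ has $y_i=1-w_i$ and $x_i=m_iy_i$.
- The $l$th lifted arc has $y=v_l$ and $x=(M_l-\delta)v_l$.
- The three arcs of capacity 1 are open and share equally the deficit $s_0=1-\delta-\sum_im_iz_i\in[0,3]$.

The node constraint is then tight, and the violation is $\sum_i2^{-i}z_i$. Let $Q^k$ be the $k$th split closure of $Q$, with all of $v$ and $z$ integer variables. Integral forms in $y$ pull back to integral forms in $(v,z)$, so $Q^k$ is mapped into $P^k$.

Let $e_a$ denote a unit vector. For $a<b<c$, the set $Q$ contains the integer points

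$$(e_a,0),\qquad(e_a,-e_a),\qquad(e_a,e_b-e_a),\qquad(e_a,e_b+e_c-e_a).\tag{15}$$

For the last point, note that $m_b+m_c-m_a\le1-2^{-a-2}\le1-\delta$.

Define $n_0=1$, $\theta_0=1/2$, and

$$l_k=2\lceil\log_{3/2}(1/\theta_k)\rceil+1,\qquad n_{k+1}=2(n_k+l_k),\qquad\theta_{k+1}=\theta_k/(6n_{k+1}).$$

For a set $I$ of levels, let $v^I$ be the average of the $e_a$ with $a\in I$. We claim that

$$(v^I,\theta_ke_i)\in Q^k\qquad\text{whenever }|I|=n_k\text{ and }\max I<i\le r.\tag{16}$$

For $k=0$ this holds because $m_i/2\le1-\delta$. In the induction step, each split divides the levels into two classes and we keep the larger one, as in Dey's lower bound [11]. Here we must also deal with splits that involve $z$.

Let $|I|=n_{k+1}$ and $i>\max I$. Fix an integral form $f$, and put $S=\{0<f<1\}$ and $Q_f=\operatorname{conv}(Q^k\setminus S)$. The set $Q_f$ contains the points (15).

It suffices to find a point $(v,\theta e_i)\in Q_f$ with $v$ supported on $I$ and $\theta\ge\theta_k/6$. Indeed, give this point the weight $\theta_{k+1}/\theta\le1/|I|$. The remaining weight can be placed on the points $(e_a,0)$, $a\in I$, to produce $(v^I,\theta_{k+1}e_i)$.

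Replacing $f$ by $1-f$ if necessary, we may assume that $f(e_a,0)\le0$ for at least half of the $a\in I$. Let $I'$ consist of the first $n_k$ such indices and $I''$ of the next $l_k$. By induction,

$$E_a=(v^{I'},\theta_ke_a)\in Q^k\qquad\text{for }a\in I''.$$

*Case 1.* Some $E_a$ lies outside $S$, or $f(e_b,0)\le-1$ for some $b\in I'\cup I''$.

Then for some $a\in I''$, either $E_a$ or the midpoint of $E_a$ and $(e_b,0)$ lies in $Q^k\setminus S$. This point has the form $(v,\theta e_a)$ with $\theta_k/2\le\theta\le1/2$. Combine it with $(e_a,e_i-e_a)$ in the ratio $1:\theta$. The result lies in $Q_f$ and has $z=\frac{\theta}{1+\theta}e_i$, where $\frac{\theta}{1+\theta}\ge\theta_k/3$.

*Case 2.* Every $E_a$ lies in $S$, and $f(e_b,0)=0$ for all $b\in I'\cup I''$.

Let $\tau_a$ be the coefficient of $z_a$ in $f$. Then $f(E_a)=\theta_k\tau_a$, so $1\le\tau_a<1/\theta_k$ for $a\in I''$. There are indices $a<b<c$ in $I''$ with $\tau_a\le\frac32\tau_c$. Otherwise the first of these coefficients would exceed $(3/2)^{(l_k-1)/2}\ge1/\theta_k$.

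The combination of $E_a$ and $(e_c,-e_c)$ in the ratio $1:\frac32\theta_k$ has $f\le0$, so it lies in $Q^k\setminus S$. Hence $Q_f$ contains the convex combination of

$$E_a,\quad(e_c,-e_c),\quad(e_a,e_b+e_c-e_a),\quad(e_b,e_c-e_b),\quad(e_c,e_i-e_c)$$

with weights proportional to $1,\ \frac32\theta_k,\ \theta_k,\ \theta_k,\ \frac12\theta_k$. The terms in $z_a$, $z_b$ and $z_c$ cancel, leaving

$$z=\frac{\theta_k}{2(1+4\theta_k)}\,e_i .$$

The coefficient is at least $\theta_k/6$. This proves (16).

By part (c) of the Appendix, $n_k<2^{k+7}$. Take $k=\lfloor\log_2r\rfloor-7$, $I=\{1,\dots,n_k\}$ and $i=r$. Then (16) gives a point of $P^k$ with violation $2^{-r}\theta_k>0$. □

Theorems 4 and 5 together show that the largest split rank of an inequality (3) with unit slopes on $n$ arcs is $\Theta(\log n)$.

## Appendix

**(a)** *The function $\varphi$ is superadditive on $[0,\infty)$.*

Let $\xi,\xi'\ge0$. If $\xi\ge M_r$, then $\varphi(\xi+\xi')=\varphi(\xi)+\xi'\ge\varphi(\xi)+\varphi(\xi')$. The same applies if $\xi'\ge M_r$.

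Otherwise, move $\xi$ down along a flat piece, or up along a piece of slope 1, until it reaches some $M_i$. Since $\varphi$ is nondecreasing and 1-Lipschitz, this does not increase $\varphi(\xi+\xi')-\varphi(\xi)$. Move $\xi'$ to some $M_j$ in the same way.

If $i+j\le r$, then $M_i+M_j\ge M_{i+j}$. If $i+j>r$, then $M_i+M_j\ge M_r+M_{i+j-r}\ge M_r+i+j-r$. In both cases $\varphi(M_i+M_j)\ge i+j$. □

**(b)** *Let $f$ be an affine function of independent bits with mean $\theta\le1/2$, and suppose that $f$ depends on exactly $\ell\ge1$ of them. Then $f$ takes any given value with probability at most $(2\theta\ell)^{-1/2}$.*

Generate each bit by declaring it active with probability $2\theta$, and tossing a fair coin if it is active. An inactive bit is 0. Let $Z$ be the number of active bits on which $f$ depends.

By the theorem of Erdős [12], at most $\binom Z{\lfloor Z/2\rfloor}$ subsets of $Z$ nonzero real numbers have the same sum. Given the active set, the probability of any one value is therefore at most $2^{-Z}\binom Z{\lfloor Z/2\rfloor}\le(Z+1)^{-1/2}$. Since $Z$ is binomial, $E[1/(Z+1)]\le1/(2\theta\ell)$. Jensen's inequality completes the proof. □

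**(c)** *The sequence of Section 6 satisfies $n_k<2^{k+7}$.*

The bound is true for $k=0$. Suppose that it holds up to $k$. For $j\le k$, we then have $\log_2(1/\theta_j)\le1+10j+j(j+1)/2$, and so

$$l_j\le4\log_2(1/\theta_j)+3\le2j^2+42j+7.$$

It follows that

$$\frac{n_{k+1}}{2^{k+1}}=1+\sum_{j\le k}\frac{l_j}{2^j}\le1+12+84+14<128.\qquad\square$$

## References

1. Balas, E. (1975): Facets of the knapsack polytope. Math. Program. **8**, 146–164
2. Balas, E., Ceria, S., Cornuéjols, G. (1993): A lift-and-project cutting plane algorithm for mixed 0-1 programs. Math. Program. **58**, 295–324
3. Basu, A., Bonami, P., Cornuéjols, G., Margot, F. (2011): On the relative strength of split, triangle and quadrilateral cuts. Math. Program. **126**, 281–314
4. Bhardwaj, A., Narayanan, V. (2026): A polynomial bound on split rank. arXiv:2611.16231
5. Bodur, M., Del Pia, A., Dey, S.S., Molinaro, M. (2017): Lower bounds on the lattice-free rank for packing and covering integer programs. arXiv:1710.00031
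6. Chvátal, V., Cook, W., Hartmann, M. (1989): On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl. **114/115**, 455–499
7. Cook, W., Kannan, R., Schrijver, A. (1990): Chvátal closures for mixed integer programming problems. Math. Program. **47**, 155–174
8. Cornuéjols, G., Li, Y. (2002): On the rank of mixed 0,1 polyhedra. Math. Program. **91**, 391–397
9. Dash, S., Dubey, Y. (2021): On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344
10. Dash, S., Günlük, O. (2009): On mixing inequalities: rank, closure, and cutting-plane proofs. SIAM J. Optim. **20**, 1090–1109
11. Dey, S.S. (2011): A note on the split rank of intersection cuts. Math. Program. **130**, 107–124
12. Erdős, P. (1945): On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. **51**, 898–902
13. Fukasawa, R., Goycoolea, M. (2011): On the exact separation of mixed integer knapsack cuts. Math. Program. **128**, 19–41
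14. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P. (1999): Lifted flow cover inequalities for mixed 0-1 integer programs. Math. Program. **85**, 439–467
15. Louveaux, Q., Wolsey, L.A. (2007): Lifting, superadditivity, mixed integer rounding and single node flow sets revisited. Ann. Oper. Res. **153**, 47–77
16. Marchand, H., Wolsey, L.A. (1999): The 0-1 knapsack problem with a single continuous variable. Math. Program. **85**, 15–33
17. Marchand, H., Wolsey, L.A. (2001): Aggregation and mixed integer rounding to solve MIPs. Oper. Res. **49**, 363–371
18. Nemhauser, G.L., Wolsey, L.A. (1990): A recursive procedure to generate all cuts for 0-1 mixed integer programs. Math. Program. **46**, 379–390
19. Padberg, M.W., Van Roy, T.J., Wolsey, L.A. (1985): Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861
20. Van Roy, T.J., Wolsey, L.A. (1986): Valid inequalities for mixed 0-1 programs. Discrete Appl. Math. **14**, 199–213
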